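# Quantum and classical bounds for conic programs between SOCP and SDP

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiplicative weights (MW) algorithm of Franco Garrido, Dalzell and McArdle solves a second-order cone program (SOCP) with a number of quantum queries that does not grow with the size of the cones. We determine how far this property extends along the Schatten $p$-norm cones of $d\times d$ matrices, which run from SOCP ($p=2$) to semidefinite programming ($p=1$). Let $q$ be the conjugate exponent, and consider the normalised feasibility problem with $r$ cones, $m$ constraints and precision $1/\gamma$. For every fixed $2\le q<\infty$, we give a quantum algorithm that makes $\widetilde O(\sqrt r\,\gamma^{q/2+16}+\sqrt m\,\gamma^{8})$ queries to state-preparation and eigenvalue oracles for the constraints, independently of $d$. For $d\ge\gamma^q$ and $m\ge2$, we prove that $\widetilde\Omega(\sqrt r\,\gamma^{q/2-2}+\sqrt m)$ queries are necessary. The exponent $q/2$ is therefore optimal up to an absolute additive constant.

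Classically, independence of $d$ holds at $q=2$ and fails for every finite $q>2$, even if each constraint may be preprocessed separately in any way. One cone and two constraints require $\Omega(\sqrt d)$ bits of data access at a constant precision depending on $q$. If $q$ is not an even integer, they require $\Omega(d/\log d)$ bits at inverse polylogarithmic precision. Every Schatten cone strictly between SOCP and semidefinite programming thus has an exponential quantum advantage in data access.

## 1 Introduction

**Motivation.** Franco Garrido, Dalzell and McArdle [FDM25] solve an SOCP with $r$ cones and $m$ constraints using $\widetilde O(\sqrt r\gamma^5+\sqrt m\gamma^4)$ quantum queries. The size of the cones is absent from this bound, whereas a semidefinite program (SDP) over $d\times d$ matrices needs $\Omega(\sqrt d)$ queries [BS17]. They attribute the difference to the low rank of the second-order cone, which lets a pure state represent the MW iterate. They also suggest that programs with a few large cones might allow a superquadratic speedup.

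This raises two questions. How far can the cone be moved toward the semidefinite case before the dimension returns? And does it return at the same point for quantum and classical algorithms? We answer both for the cones
$$\mathcal K_p=\{(x_0,X):\ X\text{ real symmetric } d\times d,\ \|X\|_p\le x_0\},\qquad 1\le p\le2,$$
where $\|\cdot\|_p$ is the Schatten norm. Constraints are normalised in the dual norm $\|\cdot\|_q$. The cone $\mathcal K_2$ is a second-order cone. In $\mathcal K_1$, the conditions $x_0=1$ and $\operatorname{Tr}X\ge1$ cut out the density matrices, so this endpoint contains SDP.

**Our results.** We study the feasibility problem to which [FDM25] reduce optimization.

1. *Quantum algorithm (Theorem 2).* For fixed $2\le q<\infty$, $\widetilde O(\sqrt r\gamma^{q/2+16}+\sqrt m\gamma^8)$ queries suffice. We use the Schatten analogue of the row-prep oracle of [FDM25], together with an oracle that reads eigenvalues and scalar data. We make no assumption on rank, sparsity or condition number.

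2. *Quantum lower bound (Theorem 3).* For $d\ge\gamma^q$ and $m\ge2$, $\widetilde\Omega(\sqrt r\gamma^{q/2-2}+\sqrt m)$ queries are necessary. The first term holds for any oracles on logarithmically many qubits that are built from one constraint at a time.

3. *Classical lower bound (Theorem 4).* For every finite $q>2$, a classical algorithm whose oracles are built from one constraint at a time must exchange $\Omega(\sqrt d)$ bits with them. This holds with $r=1$, $m=2$ and a constant $\gamma$ depending on $q$. If $q$ is not an even integer, the bound rises to $\Omega(d/\log d)$ at $\gamma=O(\log^{q+1}d)$.

These are bounds on access to the data. We have not optimized the constants 16 and 8, and at $q=2$ the algorithm of [FDM25] is faster than ours.

**Significance and commentary on SOCP, Schatten cones and SDP.** Low rank is not needed for a dimension-free quantum algorithm. Our iterates can have full rank, with eigenvalues on many scales. Up to a fixed power of $\gamma$, a large Schatten cone nevertheless costs as much as a semidefinite block of size $\gamma^q$.

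What distinguishes $q=2$ is that the direction of the iterate is linear in the data. The whole computation then reduces to inner products between constraints, which can also be estimated classically (Proposition 1). For $q>2$ the direction is $\operatorname{sgn}(S)|S|^{q-1}$, where $S$ is a sum of noncommuting constraint matrices. The resulting exponential separation appears even for norms within a factor $1+o(1)$ of the Euclidean norm (Corollary 1).

The main technical step is to prepare a pure state encoding this direction. Applying a function of $S$ to a maximally entangled state can cost $\sqrt d$. We instead treat all eigenvalue scales $\tau$ in superposition. At each scale, we discard the eigenvalues of the summands that lie far above $\tau$, which is a low-rank change. We account exactly for those below $\tau/2$ through a divided-difference identity. What remains is a linear combination of row states.

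**Comparison to current methods.** Quantum SDP solvers have a $\sqrt d$ term when the constraints are normalised in operator norm [BS17, AGGW20, AG19]. For sparse SDPs at fixed sparsity and precision, a classical algorithm is only quadratically slower [BDGV26]. Dimension-free quantum SDP solvers are known for constraints of bounded trace norm [BKL+19, AG19], and that regime has been dequantized [CGL+20]. Our constraints can have trace norm and Frobenius norm polynomial in $d$.

Cade and Montanaro [CM18] relate Schatten norm estimation to the one-clean-qubit model. Their error in $\operatorname{Tr}|A|^q$ scales with $d\|A\|_\infty^q$. Liu and Wang [LW25] estimate Schatten distances between states, which are normalised in trace norm. Neither guarantee covers inputs bounded only in $\|\cdot\|_q$.

Our outer loop and its two-step oracle follow [FDM25], with the usual smoothness analysis of Schatten-norm regularisers [KST12]. The search step is the quantum OR lemma [HLM17, BKL+19] in the form given in [AG19]. Our quantum lower bound uses a cyclic version of the gap-$\ell_\infty$ problem [BJKS04] and a reduction to polynomial degree in the style of Razborov [Raz03].

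The closest predecessor of our classical bound is the $\Omega(\sqrt d)$ communication bound of Arunachalam, Girish and Lifshitz [AGL23] for a product of four unitaries. We adapt their argument to longer interleaved products, of the kind studied for finite groups in [GV15]. The special role of even exponents was found for one-pass streaming by Li and Woodruff [LW16].

**Structure.** Section 2 defines the problem and the access models. Section 3 gives the MW algorithm, and Section 4 implements it quantumly. Sections 5 and 6 prove the lower bounds. Appendix A contains the communication argument, and Appendix B states the standard tools we use.

## 2 Background

### 2.1 Schatten cones

Throughout, $q\ge2$ and $1/p+1/q=1$, and $q$ is finite unless stated otherwise. Implied constants may depend on $q$. The notation $\widetilde O$ hides powers of $\log(mr\gamma)$, and $\widetilde\Omega$ hides a factor $\log(mrd\gamma)$.

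Put $\psi(x)=\operatorname{sgn}(x)|x|^{q-1}$. If $U$ is symmetric and $\nu=\|U\|_q>0$, then
$$\|\psi(U/\nu)\|_p=1,\qquad \operatorname{Tr}\big(U\psi(U/\nu)\big)=\nu. \tag{2.1}$$
We write $A^{\le t}$ for $A$ with every eigenvalue of modulus greater than $t$ replaced by zero. The vectorisation $|A\rangle=\sum_{a,b}A_{ab}|a\rangle|b\rangle$ has length $\|A\|_2$.

### 2.2 Schatten cone programs

**Definition 1 (Feasibility problem).** An instance consists of a precision $\theta=1/\gamma\le1/4$, scalars $a_j^{(k)},b_j$, and real symmetric $d\times d$ matrices $A_j^{(k)}$, for $j\in[m]$ and $k\in[r]$. They obey the normalisation conditions
$$|a_j^{(k)}|+\|A_j^{(k)}\|_q\le1,\qquad |b_j|\le1 .$$
Let $\mathcal X$ be the set of $\mathbf x=(x_0^{(k)},X^{(k)})_k\in\mathcal K_p^{\,r}$ with $\sum_kx_0^{(k)}=1$. The violation of constraint $j$ is
$$v_j(\mathbf x)=\sum_k\Big(a_j^{(k)}x_0^{(k)}+\operatorname{Tr}(A_j^{(k)}X^{(k)})\Big)-b_j ,$$
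and $\mathrm{val}=\min_{\mathbf x\in\mathcal X}\max_jv_j(\mathbf x)$. The task is to distinguish $\mathrm{val}\le0$ from $\mathrm{val}>\theta$ with success probability at least $2/3$.

For $q=2$ this is the feasibility problem of [FDM25], up to a factor 2 in the trace convention. In the feasible case our algorithm, like theirs, also returns a sparse vector that describes a point with all violations at most $\theta$. Our lower bounds apply to the decision alone.

### 2.3 Access model

#### 2.3.1 Quantum access model

Write a block as $A_j^{(k)}=\sum_i\alpha_i\phi_i\phi_i^\top$ with real orthonormal eigenvectors $\phi_i$. The following oracles may be controlled and inverted.

**Oracle 1 (Row-prep oracle).**
$$O_R:\ |j,k\rangle|\bar0\rangle\mapsto|j,k\rangle\Big(\sum_i\operatorname{sgn}(\alpha_i)|\alpha_i|^{q/2}|\phi_i\rangle|\phi_i\rangle|0\rangle+|\mathrm{garbage}\rangle|1\rangle\Big).$$

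**Oracle 2 (Eigenvalue oracle).**
$$O_E:\ |j,k\rangle|\phi_i\rangle|z\rangle\mapsto|j,k\rangle|\phi_i\rangle|z\oplus(\alpha_i,a_j^{(k)},b_j)\rangle .$$

At $q=2$, Oracle 1 prepares $|A_j^{(k)}\rangle$, as in [FDM25]. For diagonal blocks, Oracle 2 is an ordinary entry query.

When the oracles are built, eigenvalues and scalars are rounded toward zero to $O(\log(d\gamma))$ bits, so that every violation changes by at most $\theta/10$. By Theorem 1, it then suffices to run our algorithm on the rounded instance with precision $\theta/2$. We therefore ignore rounding below.

Both oracles act on $O(\log(mrd\gamma))$ qubits. Every $n$-qubit unitary has a circuit of depth $\mathrm{poly}(n)$ with $2^{O(n)}$ ancillas [NSY26]. The oracles are thus cheap in the circuit-depth cost model that [FDM25] use to justify theirs.

#### 2.3.2 Row-local access

Our lower bounds allow much more general oracles.

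**Definition 2 (Row-local algorithm).** A row-local algorithm accesses constraint $j$ through an oracle that may depend in any measurable way on that constraint and on shared randomness, but not on the other constraints. A classical oracle is a randomized map. A quantum oracle is a unitary, which may be inverted and applied with $j$ in superposition. The *cost* is the worst-case total number of bits or qubits sent to and returned by the oracles.

This includes Oracles 1 and 2, the sample-and-query model of [FDM25], and arbitrary sketches or decompositions of individual constraints.

For $m=2$, an algorithm of cost $Q$ gives a two-party protocol with communication $O(Q)$. Alice holds the first constraint and runs the algorithm, and Bob applies the second oracle when asked.

## 3 Multiplicative weights approach to Schatten cone programs

### 3.1 Violated constraint oracle

Define $H$ by $H(0)=0$ and $H'(\nu)=\min\{1,\max\{0,\nu-1\}\}$. Then $H$ vanishes on $[0,1]$, its derivative is 1-Lipschitz, and $H(\nu)\ge\nu-3/2$. For $\mathbf y\in\mathbb R^m_{\ge0}$, set
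$$u^{(k)}=\sum_jy_ja_j^{(k)},\qquad U^{(k)}=\sum_jy_jA_j^{(k)},\qquad \nu_k=\|U^{(k)}\|_q,$$
$$z_k=H(\nu_k)-u^{(k)},\qquad \mathcal Z=\sum_ke^{z_k}.$$
The vector $\mathbf y$ describes the point $\mathbf x(\mathbf y)\in\mathcal X$ given by
$$x_0^{(k)}=e^{z_k}/\mathcal Z,\qquad X^{(k)}=-x_0^{(k)}H'(\nu_k)\,\psi(U^{(k)}/\nu_k),$$
with $X^{(k)}=0$ when $\nu_k\le1$. Its violations are
$$v_j(\mathbf x(\mathbf y))=\sum_kx_0^{(k)}g_{jk}-b_j,\qquad g_{jk}=a_j^{(k)}-H'(\nu_k)\operatorname{Tr}\big(A_j^{(k)}\psi(U^{(k)}/\nu_k)\big). \tag{3.1}$$
By (2.1) and Hölder's inequality, $|g_{jk}|\le1$.

**Definition 3 (Violated constraint oracle).** Given $\mathbf y$, the oracle either returns $j$ with $v_j(\mathbf x(\mathbf y))>\theta/2$, or correctly reports that all violations are at most $\theta$.

### 3.2 Main algorithm

Let $\epsilon\le\theta/(8(q+1))$ be a sufficiently small constant multiple of $\theta$, and set
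$$T=\Big\lceil \frac{8(\log r+2)}{\epsilon\theta}\Big\rceil=\widetilde O(\gamma^2),\qquad \beta=\epsilon T=\widetilde O(\gamma).$$

> **Algorithm 1.** Start from $\mathbf y=\mathbf 0$ and repeat the following $T$ times.
>
> 1. Call the violated constraint oracle on $\mathbf y$.
> 2. If it returns an index $j$, add $\epsilon$ to $y_j$. Otherwise, stop and output ("Feasible", $\mathbf y$).
>
> If all $T$ calls return an index, output "Infeasible".

Every iterate is $T$-sparse and has $\|\mathbf y\|_1\le\beta$. Note also that $\beta\ge1$.

### 3.3 Convergence of the main algorithm

**Lemma 1.** Let $U,\Delta$ be symmetric, with $\nu=\|U\|_q$ and $\|\Delta\|_q\le\epsilon$. Then
$$H(\|U+\Delta\|_q)\le H(\nu)+H'(\nu)\operatorname{Tr}\big(\Delta\,\psi(U/\nu)\big)+q\epsilon^2 ,$$
where the middle term is zero if $\nu\le1$.

*Proof.* Put $\nu'=\|U+\Delta\|_q$. Then $H(\nu')\le H(\nu)+H'(\nu)(\nu'-\nu)+\epsilon^2/2$, which settles the case $\nu\le1$. For $\nu>1$, we use the Ball–Carlen–Lieb inequality [BCL94],
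$$\|U+\Delta\|_q^2+\|U-\Delta\|_q^2\le2\|U\|_q^2+2(q-1)\|\Delta\|_q^2 .$$
It gives $\nu'+\|U-\Delta\|_q\le2\nu+(q-1)\epsilon^2$. By (2.1), $\|U-\Delta\|_q\ge\nu-\operatorname{Tr}(\Delta\psi(U/\nu))$. Hence $\nu'-\nu\le\operatorname{Tr}(\Delta\psi(U/\nu))+(q-1)\epsilon^2$, and the claim follows. ∎

**Theorem 1 (Correctness).** Suppose that all oracle calls succeed. If $\mathrm{val}>\theta$, Algorithm 1 outputs "Infeasible". If $\mathrm{val}\le\theta/4$, it outputs $\mathbf y$ with $\max_jv_j(\mathbf x(\mathbf y))\le\theta$.

*Proof.* The first claim follows from Definition 3. For the second, consider the potential $\Phi(\mathbf y)=\log\mathcal Z+\mathbf b^\top\mathbf y$, which starts at $\log r$.

By Lemma 1, adding $\epsilon$ to $y_j$ increases $z_k$ by at most $-\epsilon g_{jk}+q\epsilon^2$. Using (3.1) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, the change in $\Phi$ is at most
$$-\epsilon v_j(\mathbf x(\mathbf y))+(q+1)\epsilon^2\le-3\epsilon\theta/8 .$$
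On the other hand, if $\mathbf x^*\in\mathcal X$ has all violations at most $\theta/4$, then
$$\mathbf b^\top\mathbf y+\tfrac\theta4\|\mathbf y\|_1\ge\sum_jy_j\big(v_j(\mathbf x^*)+b_j\big)\ge\min_k\big(u^{(k)}-\nu_k\big)\ge-\log\mathcal Z-\tfrac32 .$$
After $T$ updates we would have $-\frac32-\frac{\epsilon\theta T}4\le\Phi\le\log r-\frac{3\epsilon\theta T}8$. This contradicts the choice of $T$. ∎

## 4 Quantum implementation of the two-step violated constraint oracle

We state the complexity first, using a lemma proved later in this section.

**Theorem 2 (Quantum algorithm).** Fix $2\le q<\infty$. The feasibility problem can be solved with
$$\widetilde O\big(\sqrt r\,\gamma^{q/2+16}+\sqrt m\,\gamma^8\big)$$
queries to Oracles 1 and 2. This number does not depend on $d$, and the hidden factors are uniform for $q\in[2,3]$.

*Proof.* Lemma 3 supplies a state $\omega$ and, for each $j$, a measurement with outcomes of size $O(T)$ and mean $v_j(\mathbf x(\mathbf y))+O(\epsilon)$. Choose $\epsilon/\theta$ small enough that this bias is at most $\theta/8$.

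Let test $j$ measure $T'=O(T^2/\theta^2)=\widetilde O(\gamma^6)$ copies of $\omega$ and accept if the average outcome exceeds $3\theta/4$. By Hoeffding's inequality, it accepts with probability at least $0.9$ if $v_j>\theta$, and at most $0.1$ if $v_j\le\theta/2$.

Two-phase search (Appendix B), applied to $\omega^{\otimes T'}$, therefore implements Definition 3 with failure probability $1/(3T)$. It uses $\widetilde O(T')$ copies of $\omega$, each costing $\widetilde O(\sqrt r\gamma^{q/2+8})$ queries, and $\widetilde O(\sqrt m\,T')$ further queries. Multiply by $T$ and apply Theorem 1. All constants in Lemmas 2 and 3 stay bounded for $q\in[2,3]$. ∎

### 4.1 Preparing a pure state for the iterate

The state has a scale register $|\tau,\pm\rangle$ and two $d$-dimensional registers. For a parameter $K$ and a symmetric matrix $B$, define the observable
$$\mathcal M(B)=\sum_{\tau,\pm}\pm|\tau,\pm\rangle\langle\tau,\pm|\otimes\frac{B^{\le K\tau}}{\tau}\otimes I .$$
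It has norm at most $K$. When $B$ is a block of the instance, it can be measured with one call to $O_E$.

**Lemma 2 (State preparation).** There is a constant $c\in[1,2]$ for which the following holds. Let $K\ge2$ and $S=\sum_jw_jA_j^{(k)}$, where $\mathbf w\ge0$ is a known $K$-sparse vector with $\|\mathbf w\|_1\le1$. A circuit with $\widetilde O(K^{7/2})$ queries, controlled on $k$, prepares
$$\kappa^{-1}|\Omega\rangle|0\rangle+|\mathrm{garbage}\rangle|1\rangle .$$
Here $\kappa=O(\sqrt{\log K})$ is known and independent of $k$, and:

(a) $\||\Omega\rangle\|=\|S\|_q^{q/2}+O(K^{-q})$;

(b) $\langle\Omega|\mathcal M(B)|\Omega\rangle=c\operatorname{Tr}(B\psi(S))+O(K^{1-q})$ for every symmetric $B$ with $\|B\|_q\le1$.

*Proof.* We drop the superscript $k$. We first define an ideal vector satisfying (a) and (b), and then approximate it.

*Step 1: the ideal vector.* Fix a nonzero smooth function $h\ge0$ supported in $[1,2]$. Put $c_e=\int2^{-eu}h(2^u)^2\,du$, scale $h$ so that $c_q=1$, and let $c=c_{q-1}\in[1,2]$.

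Let $N=\lceil K^q\rceil$, and let $\tau$ range over $\{2^{-i/N}:i=0,1,2,\dots\}$. For $0<x\le1$ and $e\in\{0,q-1,q\}$,
$$\frac1N\sum_\tau\tau^eh(x/\tau)^2=\big(c_e+O(1/N)\big)x^e,\qquad\quad \frac1N\sum_{\tau\le x}\tau^q\le2x^q. \tag{4.1}$$
The first sum is a Riemann sum in the variable $u=\log_2(x/\tau)$. The second is geometric, and $1-2^{-q/N}\ge1/(2N)$. Define
$$|\Omega^*\rangle=\frac1{\sqrt N}\sum_{\tau,\pm}\tau^{q/2}\,|\tau,\pm\rangle\,|h(\pm S/\tau)\rangle .$$
The eigenvalues of $S$ lie in $[-1,1]$. So (4.1) with $e=q$ gives $\||\Omega^*\rangle\|^2=(1+O(1/N))\|S\|_q^q$, which implies (a) for this vector. Next,
$$\langle\Omega^*|\mathcal M(B)|\Omega^*\rangle=\frac1N\sum_{\tau,\pm}\pm\tau^{q-1}\operatorname{Tr}\big(B^{\le K\tau}h(\pm S/\tau)^2\big).$$
With $B$ in place of $B^{\le K\tau}$, the right side equals $c\operatorname{Tr}(B\psi(S))+O(1/N)$, by (4.1) and Hölder's inequality. Since $|B-B^{\le K\tau}|\preceq(K\tau)^{1-q}|B|^q$, that replacement changes the sum by at most
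$$K^{1-q}\operatorname{Tr}\Big(|B|^q\,\frac1N\sum_{\tau,\pm}h(\pm S/\tau)^2\Big)=O(K^{1-q}).$$
Thus $|\Omega^*\rangle$ satisfies (b). Because $\|\mathcal M(B)\|\le K$, every vector within $O(K^{-q})$ of $|\Omega^*\rangle$ also satisfies (a) and (b).

The scales below $\tau_0=K^{-2}d^{-1/q}$ carry squared norm $O(d\tau_0^q)=O(K^{-2q})$. We omit them from now on, so the scale register is finite.

*Step 2: large eigenvalues.* For symmetric $X$ and $Y$, we claim that
$$\|h(X)-h(Y)\|_2^2=O(\operatorname{rank}(X-Y)). \tag{4.2}$$
Since $h$ is smooth with compact support, $|h(x)-h(y)|\le C|(x-i)^{-1}-(y-i)^{-1}|$ for all real $x,y$. If $\phi,\phi'$ are eigenvectors of $X,Y$ with eigenvalues $x,y$, then for every function $f$,
$$\phi^\top\big(f(X)-f(Y)\big)\phi'=\big(f(x)-f(y)\big)\,\phi^\top\phi'. \tag{4.3}$$
Summing squares over the two eigenbases gives
$$\|h(X)-h(Y)\|_2\le C\,\|(X-i)^{-1}-(Y-i)^{-1}\|_2 .$$
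The last difference has operator norm at most 2, and it equals $(X-i)^{-1}(Y-X)(Y-i)^{-1}$. This proves (4.2).

Let $M=K^{5/2}$ and $S_\tau=\sum_jw_jA_j^{\le M\tau}$. An eigenvalue $\alpha$ of $A_j$ contributes to $S-S_\tau$ only when $\tau<|\alpha|/M$. By (4.1),
$$\frac1N\sum_\tau\tau^q\operatorname{rank}(S-S_\tau)\le\sum_{j:\,w_j>0}\frac{2\|A_j\|_q^q}{M^q}\le 2K^{1-5q/2}\le2K^{-2q}.$$
By (4.2), replacing $h(\pm S/\tau)$ with $h(\pm S_\tau/\tau)$ at every scale moves the ideal vector by $O(K^{-q})$. Call the result $|\Omega'\rangle$.

*Step 3: small eigenvalues.* Let $L_\tau=\sum_jw_jA_j^{\le\tau/2}$. Then $\|L_\tau/\tau\|_\infty\le1/2$, so $h(\pm L_\tau/\tau)=0$. Choose a smooth function $\chi$ that equals 1 on $[-\frac12,\frac12]$ and is supported in $[-\frac34,\frac34]$. The functions
$$F_\pm(x,y)=\frac{h(\pm x)\chi(y)}{x-y},$$
taken to be zero where the numerator vanishes, are smooth and compactly supported. Comparing coefficients in the product eigenbasis by (4.3) gives the exact identity
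$$|h(\pm S_\tau/\tau)\rangle=F_\pm\Big(\frac{S_\tau}\tau\otimes I,\ I\otimes\frac{L_\tau}\tau\Big)\,\Big|\frac{S_\tau-L_\tau}\tau\Big\rangle . \tag{4.4}$$
This is an instance of the divided-difference formula for double operator integrals [BiS03].

Hence $|\Omega'\rangle=\mathcal F|\Xi\rangle$, where $\mathcal F$ applies the operator in (4.4) controlled on $(\tau,\pm)$, and
$$|\Xi\rangle=\frac1{\sqrt N}\sum_{\tau,\pm}\tau^{q/2-1}|\tau,\pm\rangle|S_\tau-L_\tau\rangle .$$

*Step 4: preparing $|\Xi\rangle$.* In terms of the eigenpairs $(\alpha_{ji},\phi_{ji})$ of $A_j$,
$$|\Xi\rangle=\sum_jw_j\sum_i\operatorname{sgn}(\alpha_{ji})|\alpha_{ji}|^{q/2}\,|\zeta(\alpha_{ji})\rangle|\phi_{ji}\rangle|\phi_{ji}\rangle,$$
where
$$|\zeta(\alpha)\rangle=\frac1{\sqrt N}\sum_\pm\ \sum_{\tau:\ \tau/2<|\alpha|\le M\tau}\Big(\frac\tau{|\alpha|}\Big)^{q/2-1}|\tau,\pm\rangle .$$
This sum has $O(N\log M)$ terms. Since $q\ge2$, each power in it is at most $2^{q/2-1}$. So $|\zeta(\alpha)\rangle$ and $|\Xi\rangle$ have norm at most some known $\kappa_0=O(\sqrt{\log K})$.

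Controlled on $j$, apply $O_R$, read the eigenvalue $\alpha$ with $O_E$, prepare $|\zeta(\alpha)\rangle/\kappa_0$ with a flag, and erase the eigenvalue. A linear combination of these circuits with weights $w_j$ prepares $|\Xi\rangle/\kappa_0$ on the flagged branch. It uses $O(1)$ queries.

*Step 5: applying $\mathcal F$.* Reading an eigenvalue, rotating an ancilla and erasing the eigenvalue gives a block-encoding of $A_j^{\le M\tau}/(M\tau)$ or of $A_j^{\le\tau/2}/\tau$. Linear combination then gives block-encodings of $S_\tau/(M\tau)$ and $L_\tau/\tau$ with $O(1)$ queries, controlled on $\tau$.

Write
$$F_\pm(x,y)=\iint\widehat F_\pm(s,t)\,e^{i(sx+ty)}\,ds\,dt .$$
The fixed functions $\widehat F_\pm$ are Schwartz functions. They have $L^1$ norm $O(1)$ and mass $O(K^{-q-1})$ outside $[-K,K]^2$. Truncate the integral to this square and take a sufficiently fine Riemann sum. Up to error $O(K^{-q-1})$, this expresses the operator in (4.4) as a linear combination, of total weight $O(1)$, of the unitaries
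$$e^{isS_\tau/\tau}\otimes e^{itL_\tau/\tau},\qquad |s|,|t|\le K .$$
Controlled Hamiltonian simulation implements these to the same error with $\widetilde O(MK)=\widetilde O(K^{7/2})$ queries. Applying the resulting block-encoding to $|\Xi\rangle$ gives a vector $|\Omega\rangle$ within $O(\kappa_0K^{-q-1})=O(K^{-q})$ of $|\Omega'\rangle$. The total subnormalisation is $\kappa=O(\kappa_0)$. ∎

### 4.2 Sampling a cone together with its state

**Lemma 3.** Let $\mathbf y$ be an iterate of Algorithm 1. With $\widetilde O(\sqrt r\gamma^{q/2+8})$ queries, one can prepare a mixed state $\omega$ with the following property. For each $j$, a measurement using $O(1)$ queries has outcomes of size $O(T)$ and mean $v_j(\mathbf x(\mathbf y))+O(\epsilon)$ on $\omega$.

*Proof.* Apply Lemma 2 with $\mathbf w=\mathbf y/\beta$ and $K=T=\beta/\epsilon$. Each run costs $\widetilde O(\gamma^7)$ queries. For cone $k$, write $\sigma_k=\|S\|_q=\nu_k/\beta$. Note that $K^{-q}\le\epsilon\beta^{-q/2}$.

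*Estimating a weight.* By Lemma 2(a), amplitude estimation finds $\sigma_k^{q/2}$ to error $O(\epsilon\beta^{-q/2})$ in $\widetilde O(\beta^{q/2}/\epsilon)$ runs. The map $a\mapsto\max\{1,\beta a^{2/q}\}$ is $\beta^{q/2}$-Lipschitz. We therefore obtain $\hat\nu_k\in[1,\beta]$ with
$$|\hat\nu_k-\max\{1,\nu_k\}|\le C\epsilon$$
for a constant $C$. The scalar $u^{(k)}$ takes at most $T$ queries. Since $H$ vanishes on $[0,1]$, we obtain an estimate $\hat z_k=z_k+O(\epsilon)$ with $\widetilde O(\gamma^{q/2+8})$ queries.

*Sampling a cone.* Maximum finding gives $z^*=\max_kz_k+O(\epsilon)$ using $\widetilde O(\sqrt r)$ such estimates. Choose $k$ uniformly and accept it with probability
$$\min\{1,e^{\hat z_k-z^*}\}=e^{z_k-z^*+O(\epsilon)}.$$
The total acceptance probability is $\Omega(1/r)$. Amplitude amplification produces an accepted $k$ with $\widetilde O(\sqrt r)$ further estimates. Its distribution is within $O(\epsilon)$ of $(x_0^{(k)})_k$ in total variation.

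*Attaching the state.* Compute a fresh estimate $\hat\nu_k$ for the sampled cone. There are two cases.

- If $\hat\nu_k\le1+C\epsilon$, record the number $\lambda=0$ and attach any state. In this case $H'(\nu_k)\le2C\epsilon$.
- Otherwise $\nu_k>1$, so $\sigma_k>1/\beta$. Record $\lambda=H'(\hat\nu_k)\hat\nu_k/(c\beta)$. Prepare the normalised state $|\Omega\rangle/\||\Omega\rangle\|$ by amplitude amplification, using $\widetilde O(\beta^{q/2})$ runs.

In the second case we have
$$\||\Omega\rangle\|^2=(1+O(\epsilon))\sigma_k^q,\qquad \hat\nu_k/\beta=(1+O(\epsilon))\sigma_k,\qquad (K\sigma_k)^{1-q}\le\epsilon .$$
Lemma 2(b) and the homogeneity of $\psi$ then give
$$\lambda\,\frac{\langle\Omega|\mathcal M(A_j^{(k)})|\Omega\rangle}{\langle\Omega|\Omega\rangle}=H'(\nu_k)\operatorname{Tr}\big(A_j^{(k)}\psi(U^{(k)}/\nu_k)\big)+O(\epsilon).$$

Let $\omega$ consist of $k$, $\lambda$ and the attached state. For constraint $j$, measure
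$$a_j^{(k)}-b_j-\lambda\,\mathcal M(A_j^{(k)}).$$
The outcomes have size $O(T)$ because $0\le\lambda\le1$. Conditioned on $k$, the mean is $g_{jk}-b_j+O(\epsilon)$ in both cases. These conditional means are bounded by a constant, so the error in the distribution of $k$ adds only $O(\epsilon)$. The claim now follows from (3.1).

Finally, with logarithmic overhead we boost all subroutines so that their failures change $\omega$ by at most $\epsilon/T$ in trace distance. This adds a further $O(\epsilon)$ to the mean. ∎

## 5 Quantum lower bound

**Theorem 3.** Let $2\le q\le\infty$ and $m\ge2$, and let $N$ be an integer with $1\le N\le\min\{d/2,(\gamma/2)^q\}$. Every row-local quantum algorithm for the feasibility problem has cost
$$\Omega\big(\sqrt r\,N^{1/2-2/q}\big),$$
with an absolute constant. In particular:

(i) for fixed finite $q$ and $d\ge\gamma^q$, the problem needs $\widetilde\Omega(\sqrt r\gamma^{q/2-2}+\sqrt m)$ queries to Oracles 1 and 2;

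(ii) for $q\ge\log_2d$, the cost is $\Omega(\sqrt{rd})$ already at $\gamma=4$.

### 5.1 Programs with two constraints

Both the quantum and the classical hard instances have the following form.

**Lemma 4.** Suppose that $m=2$, all $a_j^{(k)}$ vanish, $b_1=b_2=b$, and $(A_1^{(k)})^2=(A_2^{(k)})^2$ for every $k$. Then
$$\mathrm{val}=-b-\max_k\big\|\tfrac12\big(A_1^{(k)}+A_2^{(k)}\big)\big\|_q .$$

*Proof.* By the minimax theorem and norm duality,
$$\mathrm{val}=-b-\min_{0\le w\le1}\ \max_k\big\|wA_1^{(k)}+(1-w)A_2^{(k)}\big\|_q .$$
The square of each matrix on the right is unchanged by $w\mapsto1-w$. The convex function being minimised is therefore symmetric about $w=1/2$. ∎

### 5.2 Proof of Theorem 3

We take $m=2$, since further constraints can be trivial. Blocks are padded with zeros to size $d$.

*The instance.* Let $g=\lceil8N^{1/q}\rceil$. Alice holds $\mathbf s\in\mathbb Z_{2g}^{rN}$ and Bob holds $\mathbf t\in\mathbb Z_{2g}^{rN}$. Using the reflections
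$$R(\vartheta)=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{pmatrix},$$
set
$$A_1^{(k)}=(2N)^{-1/q}\bigoplus_{i=1}^NR(\pi s_{ki}/g),\qquad A_2^{(k)}=-(2N)^{-1/q}\bigoplus_{i=1}^NR(\pi t_{ki}/g),$$
and $b=-0.9N^{-1/q}$. All blocks have unit $q$-norm, and Lemma 4 applies.

The eigenvalues of $\frac12(R(\vartheta)-R(\vartheta'))$ are $\pm\sin\frac{\vartheta-\vartheta'}2$. So the norm for cone $k$ in Lemma 4 equals
$$N^{-1/q}\,\Big\|\Big(\sin\frac{\pi(s_{ki}-t_{ki})}{2g}\Big)_{i=1}^N\Big\|_q .$$
Suppose that $\mathbf s-\mathbf t=g\mathbf z+\mathbf e$ with $\mathbf z,\mathbf e\in\{0,1\}^{rN}$.

- If $\mathbf z=0$, every norm is at most $\pi/(2g)<0.2N^{-1/q}$. Hence $\mathrm{val}>0.7N^{-1/q}>\theta$.
- If $\mathbf z\neq0$, some norm is at least $\cos(\pi/16)N^{-1/q}>0.9N^{-1/q}$. Hence $\mathrm{val}<0$.

So a solver computes $\mathrm{OR}(\mathbf z)$, whatever the value of $\mathbf e$.

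*From a protocol to a polynomial.* A solver of cost $Q\ge1$ gives a protocol with $O(Q)$ qubits of communication. By [LS09], its probability of answering "Feasible" factors as $P(\mathbf s,\mathbf t)=\langle f(\mathbf s),f'(\mathbf t)\rangle$, for vectors of length $2^{O(Q)}$. Consider the average
$$\bar P(\mathbf c)=\mathbb E_{\mathbf t}\,P(\mathbf t+\mathbf c,\mathbf t)=\sum_{\boldsymbol\xi\in\mathbb Z_{2g}^{rN}}p_{\boldsymbol\xi}\,e^{i\pi\boldsymbol\xi\cdot\mathbf c/g}.$$
Each $p_{\boldsymbol\xi}$ is the inner product of corresponding Fourier coefficients of $f$ and $f'$. By Cauchy–Schwarz and Parseval, $\sum_{\boldsymbol\xi}|p_{\boldsymbol\xi}|\le2^{O(Q)}$. Averaging also over a uniform $\mathbf e$ gives
$$\mathbb E_{\mathbf e}\,\bar P(g\mathbf z+\mathbf e)=\sum_{\boldsymbol\xi}p_{\boldsymbol\xi}\,(-1)^{\boldsymbol\xi\cdot\mathbf z}\prod_{l=1}^{rN}\frac{1+e^{i\pi\xi_l/g}}2 .$$
The left side is within $1/3$ of $\mathrm{OR}(\mathbf z)$. On the right, the degree of a term in $\mathbf z$ is the number of odd entries of $\boldsymbol\xi$. Each odd entry contributes a factor of modulus at most $\cos(\pi/(2g))\le e^{-1/g^2}$.

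The terms of degree above $\Delta$ therefore sum to at most $2^{O(Q)}e^{-\Delta/g^2}$ in modulus. This is below $1/12$ for some $\Delta=O(g^2Q)$. Discarding those terms and taking the real part leaves a polynomial of degree $O(g^2Q)$ that approximates OR on $rN$ bits to error $5/12$. Every such polynomial has degree $\Omega(\sqrt{rN})$ [NS94]. Thus $Q=\Omega(\sqrt{rN}/g^2)$, which is the stated bound.

*The special cases.* For (i), take $N=\lfloor(\gamma/2)^q\rfloor$ and divide the cost by the number of qubits in a query. The term $\sqrt m$ is the search lower bound [BBBV97], applied with all blocks zero and $b_j\in\{0,-1\}$. For (ii), take $N=\lfloor d/2\rfloor$, so that $N^{2/q}\le4$. ∎

## 6 Classical complexity

**Theorem 4.** Let $2<q<\infty$. Consider row-local classical algorithms for the feasibility problem with $r=1$ and $m=2$, as $d\to\infty$.

(i) If $\theta\le(\frac12-2^{-q/2})/(2q)$, the cost is $\Omega(\sqrt d)$, with an absolute constant.

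(ii) If $q$ is not an even integer, there is a constant $c'>0$ such that the cost is $\Omega(d/\log d)$ whenever $\theta\le c'(\log d)^{-q-1}$.

**Corollary 1 (Exponential separations).** With one cone and two constraints, the quantum row-local cost is $\mathrm{polylog}(d)$ in each of the following settings.

| Exponent | Suitable inverse precision $\gamma$ | Classical row-local cost |
|---|---|---|
| fixed $q>2$ | $\Theta(1)$ | $\Omega(\sqrt d)$ |
| fixed $q>2$, not an even integer | $\Theta(\log^{q+1}d)$ | $\Omega(d/\log d)$ |
| $q=2+1/\log^2d$ | $\Theta(\log^2d)$ | $\Omega(\sqrt d)$ |

In the last setting, $\|X\|_2\le\|X\|_p\le(1+O(1/\log d))\|X\|_2$ for all $X$.

*Proof.* Combine Theorems 2 and 4, using the uniformity in $q$ for the last row. The norm comparison follows from $\|X\|_p\le d^{1/2-1/q}\|X\|_2$. ∎

### 6.1 Proof of Theorem 4

We use the following lemma, proved in Appendix A.

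**Lemma 5.** Let $D\ge3$ be odd, let $t\ge2$, and fix distinct $W_0,W_1\in SO(D)$. Alice holds $X_1,\dots,X_t\in SO(D)$ and Bob holds $Y_1,\dots,Y_t\in SO(D)$. They are promised that $W=X_1Y_1\cdots X_tY_t$ is $W_0$ or $W_1$. A randomized protocol that decides which, with error at most $1/3$, uses at least $D^{1-1/t}/500-t-7$ bits.

Let $D$ be the largest odd integer with $2tD\le d$. Take $W_0=I$ and $W_1=\operatorname{diag}(1,-1,\dots,-1)$.

Index blocks of size $D$ by $\mathbb Z_{2t}$. Alice forms the symmetric matrix $A$ with $X_i$ in position $(2i-1,2i)$. Bob forms the symmetric matrix $B$ with $Y_i$ in position $(2i,2i+1)$. Apart from these blocks and their transposes, all blocks are zero. Then $A^2=B^2=I$. We apply Lemma 4 with $A_1=(2tD)^{-1/q}A$ and $A_2=(2tD)^{-1/q}B$, padded with zeros.

Conjugate $A+B$ by the block-diagonal matrix of partial products $I,\ X_1,\ X_1Y_1,\dots$. Every block along the cycle becomes $I$, except the last, which becomes $W$. For our diagonal choices of $W$, the matrix splits into $D$ signed cycles of length $2t$.

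A cycle of sign $+$ has eigenvalues $2\cos(\pi a/t)$ for $0\le a<2t$. A cycle of sign $-$ has eigenvalues $2\cos(\pi(a+\frac12)/t)$. Put
$$\mu_+=\frac1{2t}\sum_a\Big|\cos\frac{\pi a}t\Big|^q,\qquad \mu_-=\frac1{2t}\sum_a\Big|\cos\frac{\pi(a+1/2)}t\Big|^q .$$
Then $\|\frac12(A_1+A_2)\|_q^q$ equals $\mu_+$ when $W=W_0$, and $\mu_-+(\mu_+-\mu_-)/D$ when $W=W_1$. Both norms lie in $[0,1]$, so they differ by at least $\frac2{3q}|\mu_+-\mu_-|$.

Let $-b$ be the larger of the two norms. By Lemma 4, a solver decides the problem of Lemma 5 whenever
$$\theta\le|\mu_+-\mu_-|/(2q).$$

For $t=2$ we have $\mu_+=\frac12$ and $\mu_-=2^{-q/2}$. This proves (i).

For (ii), use the Fourier series $|\cos x|^q=\sum_{l\in\mathbb Z}\eta_le^{2ilx}$, in which
$$\eta_l=\frac{\Gamma(q+1)}{2^q\,\Gamma(1+q/2+l)\,\Gamma(1+q/2-l)} .$$
Averaging over $a$ gives $\mu_+-\mu_-=4(\eta_t+\eta_{3t}+\eta_{5t}+\cdots)$. For $l>q/2$, the reflection formula gives
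$$\eta_l=(-1)^{l+1}\,\frac{\Gamma(q+1)\sin(\pi q/2)}{2^q\pi}\cdot\frac{\Gamma(l-q/2)}{\Gamma(l+1+q/2)} .$$
If $q$ is not an even integer and $t>q/2$, the terms $\eta_t,\eta_{3t},\dots$ are nonzero and have the same sign. Hence $|\mu_+-\mu_-|\ge4|\eta_t|=\Omega(t^{-q-1})$. Choose $t=\lceil\log_2d\rceil$. Then $D^{1-1/t}\ge D/2=\Omega(d/\log d)$, and Lemma 5 gives (ii). ∎

### 6.2 The second-order cone

For contrast, we record that the hypothesis $q>2$ is necessary. The argument is elementary, and it is similar in spirit to the kernel algorithms of [CHW12].

**Proposition 1.** For $q=2$, the feasibility problem can be solved with $\widetilde O((r+m)\gamma^{O(1)})$ calls in the sample-and-query model of [FDM25].

*Proof.* In this model, the inner product of two blocks can be estimated to error $\delta$, with failure probability $\eta$, using $O(\delta^{-2}\log(1/\eta))$ calls [Tan19].

Take $\delta=\epsilon/\beta^2$. In every cone, estimate the inner products among the at most $T$ blocks indexed by the support of $\mathbf y$. This gives each $\nu_k^2$ to error $\epsilon$. It also gives $z_k$ and $H'(\nu_k)/\nu_k$ to error $O(\epsilon)$, because $H$ vanishes on $[0,1]$.

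Draw $\widetilde O(\gamma^2)$ cones from the estimated distribution. Since $\psi(x)=x$, for each $j$ and each sampled $k$ we can find $g_{jk}$ to error $O(\epsilon)$ from at most $T$ more inner products. By (3.1) and Hoeffding's inequality, the sample averages give all violations to error $O(\epsilon)$. This implements Definition 3, and Theorem 1 applies. ∎

## Appendix A. Interleaved products of rotations

We prove Lemma 5 by the Fourier method of [AGL23]. Let $V=\mathbb C^D$ with $D=2n+1$. The *level* of an irreducible representation $\rho$ of $SO(D)$ is the least $k$ for which $\rho$ occurs in $V^{\otimes k}$. At level $k$, its dimension $d_\rho$ is at most $D^k$. We also need a bound in the other direction:
$$\text{if }\rho\text{ has level at least }k\text{ and }k\le n,\text{ then }d_\rho\ge2^k. \tag{A.1}$$

To see this, recall that the highest weight $\lambda$ of $\rho$ is a partition and that $\rho$ occurs in $V^{\otimes|\lambda|}$. So $|\lambda|\ge k$. The partial sums of $\lambda-(1^k,0^{n-k})$ are then nonnegative integers, and they are the coefficients of this vector in the simple roots. Hence $(1^k,0^{n-k})$ is a weight of $\rho$ [Hum72, §21.3]. So are its $2^k$ images under sign changes, which proves (A.1).

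For a function $f$ on $SO(D)^t$, write
$$\hat f(\rho)=\mathbb E\big[f(X)\,\rho(X_1)\otimes\cdots\otimes\rho(X_t)\big]$$
with respect to Haar measure. Bessel's inequality gives $\sum_\rho d_\rho^t\|\hat f(\rho)\|_2^2\le\mathbb Ef^2$.

The next lemma is a level-$k$ inequality of the type proved in [EKLM24] by coupling rotations to Gaussian matrices. We give a short proof that uses the polar decomposition as the coupling.

**Lemma 6.** Let $f:SO(D)^t\to\{0,1\}$ have mean $\alpha\ge2^{-\ell}$. For every $k\ge1$,
$$\sum_{\rho\text{ of level }k}\|\hat f(\rho)\|_2^2\le\alpha^2\,4^k\Big(\frac{10(2k+\ell+t)}D\Big)^{kt}.$$

*Proof.* Let $\Pi$ project $V^{\otimes k}$ onto the common kernel of the contractions of pairs of indices. A contraction is an equivariant map to $V^{\otimes(k-2)}$, so it vanishes on every subrepresentation of level $k$. The left side is therefore at most $\|E\|_2^2$, where
$$E=\mathbb E\Big[f(X)\bigotimes_{i=1}^t\Pi X_i^{\otimes k}\Big].$$

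Let $G=OP$ be the polar decomposition of a standard Gaussian $D\times D$ matrix. Then $O$ is Haar distributed on $O(D)$ and independent of $P$. By invariance, $\mathbb E\log P=\varrho I$ with $2D\varrho=\mathbb E\log(\det G)^2$.

The variable $(\det G)^2$ is distributed as a product of $\chi_i^2$ variables for $i=1,\dots,D$. By concavity, $\mathbb E\log\chi_i^2\ge\log i+\mathbb E\log\chi_1^2\ge\log i-1.28$. Since $D!\ge(D/e)^D$, we get $e^{2\varrho}\ge D/10$. For every unit vector $w$, Jensen's inequality now gives
$$\mathbb E\langle w,P^{\otimes k}w\rangle\ge\exp\mathbb E\langle w,\log(P^{\otimes k})w\rangle=e^{k\varrho}\ge(D/10)^{k/2}. \tag{A.2}$$

Take independent copies $G_i=O_iP_i$. Let $\tilde f=f(O_1,\dots,O_t)$ if all determinants are positive, and let $\tilde f=0$ otherwise. Its mean is $\tilde\alpha=2^{-t}\alpha$. By independence,
$$\tilde E:=\mathbb E\Big[\tilde f\bigotimes_i\Pi G_i^{\otimes k}\Big]=2^{-t}E\,(\mathbb EP^{\otimes k})^{\otimes t}.$$
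So (A.2) gives $\|\tilde E\|_2\ge2^{-t}(D/10)^{kt/2}\|E\|_2$.

For a real tensor $R$ of unit length, consider the polynomial $Q=\langle R,\bigotimes_i\Pi G_i^{\otimes k}\rangle$, which has degree $kt$. In the Wick expansion of $\mathbb EQ^2$, any pairing inside one copy of $Q$ contracts two row indices and is killed by $\Pi$. The remaining $(k!)^t$ pairings contribute at most 1 each. Hence $\mathbb EQ^2\le k^{kt}$.

Gaussian hypercontractivity states that $\|Q\|_{L^u}\le(u-1)^{kt/2}\|Q\|_{L^2}$ for $u\ge2$. With $u=2+(\ell+t)/k$, Hölder's inequality gives
$$\langle R,\tilde E\rangle=\mathbb E[\tilde fQ]\le\tilde\alpha^{1-1/u}(uk)^{kt/2}\le\tilde\alpha\,2^k(2k+\ell+t)^{kt/2}.$$
Maximising over $R$ and comparing the two bounds on $\|\tilde E\|_2$ proves the lemma. ∎

*Proof of Lemma 5.* Suppose that a protocol uses $L<D^{1-1/t}/500-t-7$ bits, including its output bit. Put $\ell=L+7$, so that $5\ell+t\le D^{1-1/t}/100$.

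Let $\pi_W$ be the distribution in which all matrices except $Y_t$ are independent and Haar, and $Y_t$ is chosen to make the product equal to $W$. Each player's marginal is Haar. Averaging $\pi_W$ over a Haar random $W$ gives the product Haar measure $\pi$.

Consider a rectangle with indicators $f,f'$ whose means satisfy $\alpha\alpha'\ge2^{-\ell}$. Let $\varphi(W)=\mathbb E_{\pi_W}[f(X)f'(Y)]$. This function is continuous when $f$ and $f'$ are. It is also bounded by $\|f\|_{L^2}\|f'\|_{L^2}$ uniformly in $W$, so by approximation it is continuous in general. Its Fourier series is
$$\sum_\rho d_\rho\,\mathbb E_\pi\Big[f(X)f'(Y)\operatorname{Tr}\rho(X_1Y_1\cdots X_tY_tW^{-1})\Big].$$
Expanding the trace pairs the entries of $\hat f(\rho)$ bijectively with those of $\hat f'(\rho)\,(I\otimes\cdots\otimes I\otimes\rho(W^{-1}))$. The term for $\rho$ therefore has modulus at most $d_\rho\|\hat f(\rho)\|_2\|\hat f'(\rho)\|_2$. By Bessel's inequality the series converges uniformly, so it equals $\varphi(W)$ for every $W$.

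The trivial representation contributes $\alpha\alpha'$. By Lemma 6 and Cauchy–Schwarz, levels $1$ to $2\ell$ contribute at most
$$\alpha\alpha'\sum_{k\ge1}\Big[4D\Big(\frac{10(5\ell+t)}D\Big)^t\Big]^k\le\alpha\alpha'\sum_{k\ge1}(0.04)^k=\frac{\alpha\alpha'}{24}.$$
Since $2\ell\le n$, (A.1) and Bessel's inequality bound the contribution of all higher levels by
$$2^{-2\ell(t-1)}\sqrt{\alpha\alpha'}\le2^{-3\ell/2}\alpha\alpha'\le0.001\,\alpha\alpha' .$$
Thus $\varphi(W)\ge0.95\,\alpha\alpha'$ for every $W$.

Fix the random coins of the protocol. Its transcripts partition the inputs into at most $2^L$ rectangles. Those with $\pi$-measure below $2^{-\ell}$ have total $\pi$-measure at most $2^{-7}$. So the transcript distributions under $\pi$ and $\pi_W$ are within $0.06$ in total variation. The distributions under $\pi_{W_0}$ and $\pi_{W_1}$ are then within $0.12$, also after averaging over the coins. A protocol with error at most $1/3$ needs distance at least $1/3$, which is a contradiction. ∎

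## Appendix B. Quantum implementation toolset

**Linear combination and Hamiltonian simulation [GSLW19].** Given a controlled family of block-encodings of operators $B_j$, one call gives a block-encoding of $\sum_jw_jB_j/\Lambda$, for any known $\Lambda\ge\|\mathbf w\|_1$. Given a block-encoding of $B/M$ with $B$ Hermitian, one can implement $e^{isB}$ to error $\eta$ with $O(M|s|+\log(1/\eta))$ calls. The time $s$ may be held in a control register, at a cost within logarithmic factors of that for its largest value.

**Amplitude amplification and estimation [BHMT02].** The norm of the flagged part of a prepared state can be estimated to additive error $\delta$ with $O(\delta^{-1}\log(1/\eta))$ uses of the circuit and its inverse. If this norm is at least $a$, the normalised flagged part can be prepared with $O(a^{-1}\log(1/\eta))$ uses. In both cases the failure probability is at most $\eta$.

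A coherent estimator with failure probability $\eta$ is $O(\sqrt\eta)$-close in operator norm to one that never fails. It can therefore be used inside another routine with logarithmic overhead.

**Maximum finding [AGGW20, Appendix C].** Suppose that a circuit outputs a real random variable $Z$ with $\Pr[Z\ge z]\ge1/r$, where $z$ need not be known. With $O(\sqrt r\log(1/\eta))$ uses of the circuit and its inverse, one obtains a possible value of $Z$ that is at least $z$, except with probability $\eta$.

**Two-phase search [AG19].** Let $V_1,\dots,V_m$ be unitary tests on a state $\omega$, accessible through $V=\sum_j|j\rangle\langle j|\otimes V_j$. There is an algorithm that uses $\mathrm{polylog}(m/\eta)$ copies of $\omega$ and $\sqrt m\,\mathrm{polylog}(m/\eta)$ calls to $V$ and $V^\dagger$. Except with probability $\eta$, it either returns a test that accepts $\omega$ with probability at least $1/3$, or correctly reports that every test accepts with probability less than $2/3$.
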